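# Untrimmed residuals in nonparametric autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract** The known Bahadur representation for the residual-based estimator of the innovation distribution function in nonparametric autoregression discards residuals with a large lagged observation. We determine when all residuals can be kept. The process has one lag and is geometrically ergodic. The innovation density is Hölder, has finite variance and satisfies a mild tail regularity condition. The residuals come from a local linear smoother whose bandwidth $h$ varies regularly, with index in a range set by the Hölder exponent. For undersmoothing bandwidths and monotone tails, the representation holds without trimming if and only if $n^{1/2}P(|\varepsilon|>n^{1/2}h)\to0$. Under regular variation and continuity conditions on the tails we identify the term that appears otherwise. It is a Poisson functional with a jump at zero. For centered residuals and admissible bandwidths of order between $n^{-1/4}$ and $n^{-1/5}$, no moment beyond the second is needed.

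**Keywords** Residual empirical process · Local linear smoother · Trimming · Heavy tails · Degrees of freedom

**Mathematics Subject Classification** 62M05 · 62M10 · 62G30

## 1 Introduction

Inference about an error distribution is usually based on the empirical distribution function of residuals. For parametric regression and autoregression its theory is presented in [9]. For linear regression with a growing number $p$ of parameters, Portnoy [14] and Mammen [10] found that overfitting becomes visible at the root-$n$ scale when $p$ is of order $n^{1/2}$. For nonparametric regression, stochastic expansions are given in [1,11], with covariate densities bounded away from zero on a compact support.

Such a condition is not available in the stationary autoregressive model

$$X_t=r(X_{t-1})+\varepsilon_t,\qquad t\in\mathbb Z,$$

when the innovations have a positive density $f$. Here $\varepsilon_t$ is independent of the past and has mean zero and distribution function $F$. Müller, Schick and Wefelmeyer [12] therefore use only those residuals for which $X_{t-1}$ lies in an interval of length $O(\log n)$. They obtain a Bahadur representation for the bandwidth $(n\log n)^{-1/4}$, assuming a moment of order greater than $8/3$. The heteroscedastic time series results in [6,15] also weight down the tails.

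We ask whether this trimming is needed, and what the estimator does without it. In an autoregression the question concerns $F$ itself, because the innovations create the sparse part of the design.

We observe $X_0,\dots,X_n$. The local linear smoother with kernel $K$ and bandwidth $h$ is $\hat r(x)=\hat\beta_0$, where $(\hat\beta_0,\hat\beta_1)$ minimizes

$$\sum_{i=1}^n\Big(X_i-\beta_0-\beta_1\frac{X_{i-1}-x}{h}\Big)^2K\Big(\frac{X_{i-1}-x}{h}\Big).$$

If $K(0)>0$, the fitted values are unique even where the minimizer is not. We write them as $\hat r(X_{j-1})=\sum_iS_{ji}X_i$, with the usual smoother weights $S_{ji}$. Put $\hat\varepsilon_j=X_j-\hat r(X_{j-1})$ and

$$\hat{\mathbb F}(t)=\frac1n\sum_{j=1}^n\mathbf 1[\hat\varepsilon_j\le t],\qquad \mathbb F(t)=\frac1n\sum_{j=1}^n\mathbf 1[\varepsilon_j\le t],\qquad\bar\varepsilon=\frac1n\sum_{j=1}^n\varepsilon_j .$$

The representation in question is

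$$\sup_{t\in\mathbb R}\big|\hat{\mathbb F}(t)-\mathbb F(t)-f(t)\bar\varepsilon\big|=o_p(n^{-1/2}).\tag{1.1}$$

We work under the following assumptions.

**(F)** The density $f$ is positive and Hölder with exponent $\xi\in(0,1]$, and has mean zero and finite variance.

**(T)** For some constant $C$ and all $x,y$, we have $|x|f(x)\le C$ and $f(y)\le C(f(x)+|y-x|^4)$.

**(R)** The second derivative of $r$ exists and is bounded, and $|r(x)|\le\rho|x|+d$ for some $\rho\in(0,1)$ and $d<\infty$.

**(K)** The kernel is a bounded density that is continuous and positive on $(-1,1)$ and zero elsewhere.

**(H)** The bandwidth $h=h(n)$ is a regularly varying function of $n$ with index $-\gamma$, where $\gamma<\xi/(1+\xi)$, and $nh^5$ is bounded.

Condition (T) has no counterpart in [12]. Its second part holds if $f^{1/4}$ is Lipschitz. The normal, Laplace, logistic and Student densities all satisfy (T).

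Write $X=X_0$ and $\varepsilon=\varepsilon_1$. The stationary density is

$$g(y)=\int f(y-r(x))g(x)\,dx.\tag{1.2}$$

Let $L(s)$ be the Lebesgue measure of $\{x:g(x)>1/s\}$.

**Theorem 1** *Suppose (F), (T), (R), (K) and (H) hold and $nh^4\to0$. Then the following are equivalent.*

(a) *The representation (1.1) holds.*

(b) *The number of residuals equal to zero is $o_p(n^{1/2})$.*

(c) *The trace $\sum_jS_{jj}$ is $o_p(n^{1/2})$.*

(d) $L(nh)=o(n^{1/2}h)$.

*They are implied by*

$$n^{1/2}P(|\varepsilon|>n^{1/2}h)\to0,\tag{1.3}$$

*and are equivalent to (1.3) if $f$ is monotone near $-\infty$ and near $+\infty$.*

Condition (1.3) does not involve $r$ or $K$. The quantities in (b) and (c) can be computed from the data. The trace is the number of degrees of freedom of the smoother, so (c) is the analogue of the condition $p^2/n\to0$ in linear regression.

For $\gamma=1/4$, condition (H) requires $\xi>1/3$, as in [12]. For Lipschitz $f$ it admits indices $\gamma$ up to, but excluding, $1/2$. The time series results cited above need $\gamma<1/3$ even with trimming.

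We next describe how (1.1) fails. Take a Poisson process of intensity $\mu$ on $(-1,1)$, add a point at the origin, and give the points independent responses with density $f$. Let $F_\mu$ be the distribution function of the residual at the origin from the local linear smoother with bandwidth one.

**Theorem 2** *In addition to the assumptions of Theorem 1, suppose that $\log f$ is uniformly continuous and that $L$ is regularly varying at infinity with index $\alpha>(1-\xi)/2$. Then $\alpha\le1/3$, and*

$$\sup_{t\in\mathbb R}\Big|\hat{\mathbb F}(t)-\mathbb F(t)-f(t)\bar\varepsilon-\frac{L(nh)}{nh}\Psi(t)\Big|=o_p\Big(n^{-1/2}+\frac{L(nh)}{nh}\Big),$$

*where*

$$\Psi(t)=\alpha\int_0^\infty\big(F_\mu(t)-F(t)\big)\mu^{-\alpha}\,d\mu .$$

*The function $\Psi$ is bounded. It is continuous except at zero, where it jumps by $\alpha(2-\alpha)2^{\alpha-1}\Gamma(1-\alpha)$.*

Undersmoothing makes the bias negligible, but it also isolates more points in the tails. Centering the residuals, as is customary in the residual bootstrap [13], resolves this conflict.

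**Theorem 3** *Suppose (F), (T), (R), (K) and (H) hold and $\liminf nh^4>0$. Then (1.1) holds with $\hat{\mathbb F}$ replaced by the empirical distribution function of the centered residuals $\hat\varepsilon_j-n^{-1}\sum_i\hat\varepsilon_i$.*

In particular, under (T) and for $\xi>1/4$, one may use all centered residuals and a bandwidth of the usual order $n^{-1/5}$, assuming only a finite variance.

The proof in [12] places $\hat r-r$ in a class of smooth functions with small entropy. We have no such control in the tails. Instead we delete dyadic blocks of time points from the smoother and telescope over the block lengths. This idea is taken from the work of Bousquet, Klochkov and Zhivotovskiy [4] on stable learning algorithms for independent data. We stop at blocks longer than $n^{1/2}$, and restore the last block with one martingale running forward in time and one running backward. The role of $L$ parallels that of the counting function in Karlin's occupancy problem [8].

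Section 2 gives some consequences of the theorems. Section 3 derives Theorem 1 from a general bound, Proposition 1. Section 4 collects auxiliary lemmas, and Sect. 5 proves the proposition. Theorems 2 and 3 are proved in Sects. 6 and 7.

## 2 Applications

The assumptions of Theorem 1 are in force in this section.

*Moment conditions.* For $h\sim bn^{-\gamma}$ with $\gamma>1/4$, condition (1.3) reads

$$x^{1/(1-2\gamma)}P(|\varepsilon|>x)\to0,\qquad x\to\infty .$$

For the bandwidth $(n\log n)^{-1/4}$ of [12] it reads

$$x^2(\log x)^{1/2}P(|\varepsilon|>x)\to0 .$$

With that bandwidth, any moment of order greater than two therefore makes trimming unnecessary.

*Student innovations.* Let $f$ be the Student density with $\nu>2$ degrees of freedom, and let $h\sim bn^{-\gamma}$ with $1/4<\gamma<1/2$. Then (1.1) holds if and only if $\nu>1/(1-2\gamma)$.

The combination $\nu=3$, $\gamma=1/3$ is exactly critical. If $r$ is bounded, (1.2) gives $g(x)\sim f(x)\sim(6\sqrt3/\pi)x^{-4}$, and Theorem 2 applies with $\alpha=1/4$. The process $n^{1/2}(\hat{\mathbb F}-F)$ converges to the Gaussian process of [12] plus the drift

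$$2(6\sqrt3/\pi)^{1/4}b^{-3/4}\Psi .$$

At zero the drift jumps by about $0.86\,b^{-3/4}$, while the Gaussian part has standard deviation $1/2$.

*Goodness-of-fit tests.* Suppose that $L(nh)/(n^{1/2}h)\to\infty$ in Theorem 2. This is the case for Student innovations with $\nu<1/(1-2\gamma)$ and bounded $r$. Then $n^{1/2}$ times the jump of $\hat{\mathbb F}$ at zero tends to infinity in probability. A Kolmogorov–Smirnov test for a continuous innovation distribution, with bounded critical values, thus rejects a true hypothesis with probability tending to one. This holds whether or not parameters are estimated.

*The trimmed estimator.* The weights $w_n$ of [12] vanish off an interval of length $O(\log n)$ on which $g\log n$ is bounded away from zero. For them $M_n(w_n)=o(n^{1/2})$ in Proposition 1 below, so

$$\sup_t\Big|\frac1n\sum_{j=1}^nw_n(X_{j-1})\big(\mathbf 1[\hat\varepsilon_j\le t]-\mathbf 1[\varepsilon_j\le t]\big)-f(t)\bar\varepsilon\Big|=o_p(n^{-1/2})$$

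whether or not (1.3) holds.

For every bandwidth admitted in Theorem 1 there is a density for which this trimmed expansion holds and (1.1) fails. To see this, put $a_n=n^{1/2}h$. Then $a_n\to\infty$ and $n^{-1/2}a_n^2\to0$. Choose $n_k$ with $a_{n_k}\ge1$ and $\sum_kn_k^{-1/2}a_{n_k}^2<1$. Mix the laws $N(0,a_{n_k}^2)$ with weights $n_k^{-1/2}$, and give the remaining mass to $N(0,1)$. The mixture is unimodal, satisfies (T) and (F) with $\xi=1$, and violates (1.3).

## 3 Proof of Theorem 1

From now on (F), (T), (R), (K) and (H) hold and $n$ is large. The letters $c$ and $C$ denote positive constants that may change from line to line. Put $Z_j=X_{j-1}$ and $\mathcal F_j=\sigma(X_0,\dots,X_j)$, and call $(Z_j,\varepsilon_j)$ the $j$-th *observation*. For $i>j$, the conditional density of $Z_i$ given $\mathcal F_{j-1}$ is bounded by $\|f\|_\infty$. In particular the $Z_j$ are almost surely distinct. Set

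$$\lambda(x)=nhg(x),\qquad a_n=n^{1/2}h,\qquad\theta=\frac{1-\xi}2,\qquad\alpha_0=\frac{1-2\gamma}{2-2\gamma}.$$

By (H) we have $1/5\le\gamma<1/2$ and $\theta<\alpha_0<1$.

Iterating (R) gives

$$|X|\le\sum_{k\ge0}\rho^k(d+|\varepsilon_{-k}|).\tag{3.1}$$

Thus $EX^2<\infty$. By the Cauchy–Schwarz inequality $\int g^{1/2}<\infty$, and hence

$$E\lambda(X)^{-1/2}\le C(nh)^{-1/2}.\tag{3.2}$$

By (1.2), $g$ is positive, bounded and continuous, and inherits the second part of (T). Therefore

$$\lambda(y)\le C(\lambda(x)+nh^5),\qquad|y-x|\le2h.\tag{3.3}$$

We can thus fix $\lambda_0\ge1$ such that, with $D=\{x:\lambda(x)>\lambda_0\}$,

$$c\le g(y)/g(x)\le C,\qquad x\in D,\ |y-x|\le2h.\tag{3.4}$$

Under (F) and (R) the chain is geometrically ergodic [2]. A stationary geometrically ergodic chain has geometrically decreasing $\beta$-mixing coefficients [5, Theorem 3.7]. Choose an integer $m$ of order $\log n$ with $\beta(m)\le n^{-5}/2$. If subsets of $\{1,\dots,n\}$ have mutual distance greater than $m$, then the joint law of the corresponding groups of observations is within $n^{-4}$, in total variation, of the product of their laws. We refer to this as *decoupling*. For bounded $\varphi$ and $N\subset\{1,\dots,n\}$ it gives

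$$\operatorname{Var}\sum_{j\in N}\varphi(Z_j,\varepsilon_j)\le(2m+1)|N|\,E\varphi^2(X,\varepsilon)+C\|\varphi\|_\infty^2n^{-2}.\tag{3.5}$$

We also have, for each fixed $\Lambda$,

$$\sum_{0<|i-j|\le m}P\big(\lambda(Z_j)\le\Lambda,\ |Z_i-Z_j|\le h\big)=O\big(m(nh)^{1/2}\big)=o(n^{1/2}).\tag{3.6}$$

Indeed, by (3.3) the event forces $\lambda$ to be bounded at the earlier of the two points. This has probability $O((nh)^{-1/2})$ by (3.2). The later point then lies within $h$ of the earlier one with conditional probability $O(h)$.

The following bound is proved in Sect. 5.

**Proposition 1** *Let $w=w_n$ be measurable functions with values in $[0,1]$ that vanish off $D$ and tend to one uniformly on compact sets. Put $M_n(w)=h^{-1}\int w\lambda^\theta\,dx$. There are random variables $\Delta_1,\dots,\Delta_n$ and a constant $C$, not depending on $w$, such that*

$$E\sup_t\Big|\sum_{j=1}^nw(Z_j)\big(\mathbf 1[\hat\varepsilon_j\le t]-\mathbf 1[\varepsilon_j\le t]-f(t)\Delta_j\big)\Big|\le CM_n(w)+o(n^{1/2}),\tag{3.7}$$

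$$E\Big|\sum_{j=1}^nw(Z_j)\Delta_j-\sum_{j=1}^n\varepsilon_j\Big|\le CM_n(w)+Cnh^2+o(n^{1/2}).\tag{3.8}$$

We need two standard facts on regular variation [3, Theorems 1.5.12 and 1.5.6]. First, a regularly varying function of positive index has a regularly varying asymptotic inverse. Hence there is a positive continuous function $\chi$, regularly varying with index $\alpha_0$, such that $\chi(nh)\sim a_n$. Since $L$ is monotone, (d) is equivalent to $L(s)=o(\chi(s))$ as $s\to\infty$. Second, Potter's bound states that for each $\delta>0$,

$$\chi(s/\mu)\le C\chi(s)\max(\mu^{-\alpha_0-\delta},\mu^{-\alpha_0+\delta})$$

as long as $s$ and $s/\mu$ stay bounded away from zero. Small arguments cause no difficulty, because $L$ vanishes on $(0,1/\|g\|_\infty]$.

For non-decreasing left-continuous $\psi$ with $\psi(0)=\psi(0+)=0$, Fubini's theorem gives

$$\int\psi(\lambda(x))\,dx=\int_0^\infty L(nh/\mu)\,d\psi(\mu).\tag{3.9}$$

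Since $\theta<\alpha_0<1$, Potter's bound and dominated convergence show that (d) implies

$$M_n:=h^{-1}\int\min(\lambda,\lambda^\theta)\,dx=o(n^{1/2}).\tag{3.10}$$

*(d) implies (a) and (c).* For fixed $\Lambda$ we have $nP(\lambda(X)\le\Lambda)=O(M_n)$. Thus only $o_p(n^{1/2})$ of the $Z_j$ lie outside $D$, and (a) follows from Proposition 1 with $w=\mathbf 1_D$.

Partition the line into intervals of length $h/2$, called *cells*. At most $2M_n$ cells are contained in $D$, and by Lemma 1 in Sect. 4 each contributes at most $C$ to the trace. On the other cells $\lambda$ is bounded, by (3.3). They contain $O_p(M_n)$ points, each contributing at most one. This gives (c).

*(a) implies (b).* The function $\mathbb F+f\bar\varepsilon$ is almost surely continuous at zero. So (a) forces the jump of $\hat{\mathbb F}$ at zero to be $o_p(n^{-1/2})$.

*Each of (b) and (c) implies (d).* Call $Z_j$ isolated if no other $Z_i$ lies within distance $h$ of it. Then $S_{jj}=1$ and $\hat\varepsilon_j=0$. Under (b) or (c) there are thus $o_p(n^{1/2})$ isolated points.

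By (3.3) and $nh^5\to0$, we can fix $\delta>0$ such that $nP(|X-x|\le h)\le1/4$ whenever $\lambda(x)\le\delta$. Let $W=\{\delta/4<\lambda\le\delta\}$ and $\nu_n=nP(X\in W)$. By decoupling and (3.6), the expected number of non-isolated points in $W$ is at most $\nu_n/4+o(n^{1/2})$.

Suppose $\nu_n\ge cn^{1/2}$ along a subsequence. By (3.5), the number of points in $W$ is then $\nu_n(1+o_p(1))$. By Markov's inequality, at least $\nu_n/3$ of them are isolated with probability at least $1/2-o(1)$. This is a contradiction. Hence $\nu_n=o(n^{1/2})$, and

$$L(4nh/\delta)-L(nh/\delta)\le4h\nu_n/\delta=o(\chi(nh)).$$

Successive values of $nh$ have ratio tending to one, so $L(2s)-L(s)=o(\chi(s))$. Now write

$$L(s)=\sum_{k\ge1}\big(L(2^{1-k}s)-L(2^{-k}s)\big).$$

The $k$-th term is $o(\chi(s))$, and it is at most $C2^{-k\alpha_0/2}\chi(s)$ by Potter's bound. This proves (d).

*(1.3) implies (d).* Let $\omega$ be regularly varying with index $1/(1-2\gamma)$ and $\omega(a_n)\sim n^{1/2}$. Then (1.3) says that $P(|\varepsilon|>x)=o(1/\omega(x))$. By (3.1) and Potter's bound,

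$$P\Big(|X|>\frac d{1-\rho}+x\Big)\le\sum_{k\ge0}P\big(|\varepsilon|>(1-\rho^{1/2})\rho^{-k/2}x\big)=o(1/\omega(x)).$$

For all $x>0$ we have

$$L(s)\le2x+sP(|X|>x).\tag{3.11}$$

Taking $s=nh$ and $x=\delta a_n$ gives $L(nh)/a_n\le2\delta+o(1)$ for every $\delta>0$. This is (d).

*(d) implies (1.3) for monotone tails.* By (1.2), Jensen's inequality and (3.10),

$$\int\min(1,nhf)\,dx\le\int\min(1,\lambda)\,dx=o(a_n).$$

Monotonicity now forces $nhf(x)\le1$ for $|x|\ge a_n$, since otherwise the left side would be at least $a_n/2$. Hence $nhP(|\varepsilon|>a_n)=o(a_n)$, which is (1.3). □

## 4 Technical details

The first lemma holds for any design.

**Lemma 1** *We have $0<S_{jj}\le1$ and $\sum_iS_{ji}^2\le CS_{jj}$. For every cell $I$, $\sum_{j:Z_j\in I}S_{jj}\le C$.*

*Proof* Fix $j$ and put $k_i=K((Z_i-Z_j)/h)$. The local fit is the orthogonal projection onto the affine functions for the weights $k_i$. Hence

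$$S_{jj}=\max\Big\{k_jp(Z_j)^2:\ p\text{ affine},\ \sum_ik_ip(Z_i)^2\le1\Big\},$$

and $k_j(\sum_iS_{ji}y_i)^2\le S_{jj}\sum_ik_iy_i^2$ for all $y$. The first claim is now clear, and the second follows with $y_i=S_{ji}$.

If $Z_i,Z_j\in I$, then $k_i\ge c$. So $S_{jj}$ is at most $C$ times the leverage of $Z_j$ in the ordinary least squares fit of a line to the points in $I$. These leverages sum to at most two. □

**Lemma 2** *Let $x\in D$ and $|\varphi(z)|\le\mathbf 1[|z-x|\le h]$. Then, for $N\subset\{1,\dots,n\}$,*

$$\operatorname{Var}\sum_{i\in N}\varphi(Z_i)+\operatorname{Var}\sum_{i\in N}\varphi(Z_i)\varepsilon_i\le C|N|\lambda(x)/n .$$

*Proof* By (3.4), $p=P(|X-x|\le h)$ has exact order $\lambda(x)/n$. In particular $c/n\le p\le Ch$. The second sum is a martingale and has variance at most $C|N|p$. In the first sum, the covariances at lags $1,\dots,m$ are bounded by $Cph$, and those at larger lags by $Cn^{-4}$. Since $mh\to0$, the claim follows. □

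The next lemma is a standard consequence of the exponential supermartingale used in [7].

**Lemma 3** *Let $\mathcal T$ be a finite set with $\log|\mathcal T|=O(\log n)$. For $t\in\mathcal T$, let $I_1(t),\dots,I_k(t)$ be adapted to a filtration $(\mathcal H_j)$, with $|I_j(t)|\le1$. Suppose $\sum_jE(|I_j(t)|\mid\mathcal H_{j-1})\le Q$ for a random variable $Q$ not depending on $t$. Then*

$$E\max_t\Big|\sum_j\big(I_j(t)-E(I_j(t)\mid\mathcal H_{j-1})\big)\Big|\le C(EQ\,\log n)^{1/2}+C\log n,$$

*and consequently $E\max_t|\sum_jI_j(t)|\le C(EQ+\log n)$.*

*Proof* Let $M$ be the first maximum. For $0<s\le1/2$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $E\exp(sM-s^2Q)\le2|\mathcal T|$. By Jensen's inequality, $EM\le sEQ+s^{-1}\log(2|\mathcal T|)$. Now optimize over $s$. □

The last two lemmas are needed only for Theorem 2.

**Lemma 4** *Let $A$ have Lebesgue measure at most $4h$, and let $p=P(X\in A)\le C/n$. The point process of the observations with $Z_i\in A$ is within $o(1)$, in total variation, of the Poisson process on $A\times\mathbb R$ with intensity $ng(z)f(e)$. This holds uniformly in $A$, and remains true if any fixed set of $O(m)$ indices is omitted.*

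*Proof* Take $k=\lfloor n/(m^2+m)\rfloor$ stretches of $m^2$ indices, separated by gaps of $m$ indices. The remaining $O(n/m)$ indices produce a point with probability $O(1/m)$. By decoupling we may take the stretches to be independent.

The number $\nu$ of points from one stretch satisfies $E\nu(\nu-1)\le Cm^4ph$. The law of the single point, restricted to $\{\nu=1\}$, is dominated by the mean measure $m^2g(z)f(e)\,dz\,de$ and falls short of it by mass at most $E\nu(\nu-1)$. The same statements hold for the Poisson process with this mean measure. The two processes are therefore within $Cm^4ph$ in total variation.

Summing over the stretches gives an error $O(m^2h)=o(1)$, and $km^2/n\to1$. Finally, $O(m)$ indices produce a point with probability $O(m/n)$. □

**Lemma 5** *We have $\sup_t|F_\mu(t)-F(t)|\le C\mu^{\theta-1}$. The only atom of $F_\mu$ is at zero, with mass $(1+2\mu)e^{-2\mu}$.*

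*Proof* Given the Poisson points, the residual is $(1-S)\varepsilon-R$. Here $S$ is the smoother weight of the origin, and $R$ is independent of $\varepsilon$ with mean zero and, by Lemma 1, variance at most $CS$. With at most one Poisson point the fit interpolates and the residual is zero. With two or more we have $S<1$, and the residual has a density. This proves the second claim.

If $S\le1/2$, the conditional distribution function is $EF((t+R)/(1-S))$. By the Hölder property it is within $CS^{1-\theta}$ of $F(t/(1-S))$. The latter is within $CS$ of $F(t)$, because $|x|f(x)$ is bounded. If $S>1/2$, the bound $CS^{1-\theta}$ is trivial.

For $\mu\ge1$, the weighted Gram matrix of the Poisson points, divided by $\mu$, has a fixed positive definite mean and entries of variance $O(1/\mu)$. Thus $S\le C/\mu$ outside an event of probability at most $C/\mu$. Hence $ES\le C/\mu$, and Jensen's inequality gives the first claim. For $\mu<1$ it is trivial. □

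## 5 Proof of Proposition 1

For $x\in D$ put $u_i=(Z_i-x)/h$, $U(u)=(1,u)^\top$ and

$$b_i(x)=r(Z_i)-r(x)-r'(x)(Z_i-x).$$

Then $|b_i(x)|\le Ch^2$ if $|u_i|\le1$. Define the pairs

$$V_i(x)=\frac{K(u_i)}{\lambda(x)}\Big(U(u_i)U(u_i)^\top,\ U(u_i)\big(\varepsilon_i+b_i(x)\big)\Big),$$

each consisting of a symmetric matrix and a vector, and equip them with the Euclidean norm. Write

$$V=\sum_iV_i=(G,A),\qquad\bar V=EV=(\bar G,\bar A),\qquad Y_i=V_i-EV_i .$$

With $e_1=(1,0)^\top$, we have $\hat r-r=e_1^\top G^{-1}A$ wherever $G$ is invertible. Moreover,

$$\bar G(x)=\int U(u)U(u)^\top K(u)\frac{g(x+hu)}{g(x)}\,du .$$

By (3.4) there is a constant $\kappa\in(0,1/2)$ such that the eigenvalues of $\bar G$ are at least $2\kappa$ on $D$. Also $|\bar A|^2\le Ch^4\le C/\lambda$, because $\lambda\le Cnh$ and $nh^5$ is bounded. The definition and Lemma 2 give, for $x\in D$,

$$|Y_i(x)|\le\frac{C(1+|\varepsilon_i|)}{\lambda(x)}\mathbf 1[|Z_i-x|\le h]+\frac Cn,\qquad E\Big|\sum_{i\in N}Y_i(x)\Big|^2\le\frac{C|N|}{n\lambda(x)}.\tag{5.1}$$

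Let $\mathcal K$ be the closed convex set of pairs $(G,A)$ for which $G$ has eigenvalues at least $\kappa$ and $|A|\le1$. Let $\Phi$ be the projection onto $\mathcal K$ followed by the map $(G,A)\mapsto e_1^\top G^{-1}A$. Then $\Phi$ is bounded and Lipschitz, and

$$|\Phi(G,A)|\le C|A|,\qquad|\Phi(G,A)-e_1^\top\bar G^{-1}A|\le C\big(|G-\bar G|+|A|\big)|A|.\tag{5.2}$$

Let $B=2^\ell$ be the largest power of two not exceeding $n^{(1+2\gamma)/4}$. Since $\gamma<1/2$,

$$\frac1{Bh},\quad\frac B{n^{1/2}},\quad\frac B{nh}\qquad\text{are all }O(n^{-c}).\tag{5.3}$$

For $l=0,\dots,\ell$, let $\mathcal J_l$ be the partition of $\{1,\dots,n\}$ into the $2^l$ blocks $\{j:(k-1)n<2^lj\le kn\}$. For a block $J$, let $J^+$ be the set of indices within distance $m$ of $J$. On $D$ put

$$V^J=(G^J,A^J)=\bar V+\sum_{i\notin J^+}Y_i,\qquad\Delta^J=\Phi(V^J),$$

and put $\Delta^J=0$ off $D$. For $j\in J\in\mathcal J_\ell$ define $\Delta_j=\Delta^J(Z_j)$. By (5.1) and (5.2),

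$$E|V^J(x)-\bar V(x)|^2+E|A^J(x)|^2+E\Delta^J(x)^2\le C/\lambda(x),\qquad x\in D.\tag{5.4}$$

We shall often use the following two bounds, of which the second follows from (3.2) and (5.3):

$$n\int\frac{wg}\lambda\le n\int wg\lambda^{\theta-1}=M_n(w),\qquad n\int\frac g{(B\lambda)^{1/2}}=o(n^{1/2}).\tag{5.5}$$

*Step 1: reduction to a grid.* By (F) and (T) there is a finite set $\mathcal T$, with $\log|\mathcal T|=O(\log n)$, that cuts the line into intervals on which $F$ and $f$ oscillate by at most $1/n$. By Lemma 3, the largest number of innovations in one such interval has expectation $O(\log n)$. The sum in (3.7) vanishes at $\pm\infty$, the indicators are monotone in $t$, and the $\Delta_j$ are bounded. It therefore suffices to prove (3.7) with the maximum over $t\in\mathcal T$.

*Step 2: telescoping.* For a function $\varphi$ put

$$H_J(t,\varphi)=\sum_{j\in J}w(Z_j)\big(\mathbf 1[\varepsilon_j\le t+\varphi(Z_j)]-F(t+\varphi(Z_j))\big).$$

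For non-random $\varphi$ and $\psi$, Lemma 3 gives

$$E\max_t|H_J(t,\varphi)-H_J(t,\psi)|\le C\Big(|J|\log n\int w|\varphi-\psi|g\Big)^{1/2}+C\log n.\tag{5.6}$$

Let $J'$ denote the parent of $J$, with the convention $\Delta^{J'}=0$ for $J\in\mathcal J_0$. Since $H_J$ is additive in $J$,

$$\sum_{J\in\mathcal J_\ell}\big(H_J(t,\Delta^J)-H_J(t,0)\big)=\sum_{l=0}^\ell\sum_{J\in\mathcal J_l}\big(H_J(t,\Delta^J)-H_J(t,\Delta^{J'})\big).\tag{5.7}$$

For $l=0$ the function $\Delta^J$ is non-random and of order $h^2$. By (5.6), this level contributes $o(n^{1/2})$.

For $l\ge1$, both $\Delta^J$ and $\Delta^{J'}$ depend only on observations outside $J^+$. By decoupling we may apply (5.6) conditionally on them, with an error $O(n^{-3})$. By (5.1) and (3.2),

$$E\int w|\Delta^J-\Delta^{J'}|g\le C(2^lnh)^{-1/2}.$$

The levels $l\ge1$ thus contribute to the expected maximum of the absolute value of (5.7) at most

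$$C\sum_{l=1}^\ell\Big((n\log n)^{1/2}\Big(\frac{2^l}{nh}\Big)^{1/4}+2^l\log n\Big),$$

which is $o(n^{1/2})$ by (5.3).

Next, $|F(t+\Delta_j)-F(t)-f(t)\Delta_j|\le C|\Delta_j|^{1+\xi}$. By decoupling, (5.4) and (5.5), we have $\sum_jEw(Z_j)|\Delta_j|^{1+\xi}\le CM_n(w)+o(1)$. This proves the desired bound with $\mathbf 1[\varepsilon_j\le t+\Delta_j]$ in place of $\mathbf 1[\hat\varepsilon_j\le t]$.

*Step 3: the size of the deleted block.* For $j\in J\in\mathcal J_\ell$ with $Z_j\in D$, write

$$R_j=V(Z_j)-V^J(Z_j)=\sum_{i\in J^+}Y_i(Z_j)=R_{j1}+R_{j2}+R_{j3}+R_{j4}.$$

The four parts correspond to $i<j$, to $i=j$, to $j<i\le j+m$, and to $i>j+m$. By (5.1) and the bound on conditional densities,

$$|R_{j2}|\le\frac{C(1+|\varepsilon_j|)}{\lambda(Z_j)},\qquad E\big(|R_{j3}|^2\mid Z_j\big)\le\frac{Cm^2h}{\lambda(Z_j)^2}.\tag{5.8}$$

We claim that

$$\sum_jEw(Z_j)\min(|R_{j1}|+|R_{j4}|,n^2)=o(n^{1/2}).\tag{5.9}$$

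For the parts of the sums with $|i-j|>m$, this follows from decoupling, (5.1) and (5.5), since $|J^+|\le Cn/B$. For $j-m\le i<j$ we use

$$E\big((1+|\varepsilon_i|)\mathbf 1[|Z_i-Z_j|\le h]\mid\mathcal F_{i-1}\big)\le Ch.$$

If $j=i+1$, this holds because $(1+|x|)f(x)$ is bounded. If $j>i+1$, condition first on $\mathcal F_{j-2}$. By (3.4), $1/\lambda(Z_j)\le C\lambda(Z_i)^{-1/2}$ when $Z_j\in D$ and $|Z_i-Z_j|\le h$. By (3.2), these indices contribute $O(m(nh)^{1/2})=o(n^{1/2})$ in total. This proves (5.9).

Put

$$T_j=\min\big(|V^J(Z_j)-\bar V(Z_j)|^2+|R_j|,\ n^2\big).$$

Decoupling, (5.4), (5.5), (5.8) and (5.9) give

$$\sum_jEw(Z_j)T_j\le CM_n(w)+o(n^{1/2}).\tag{5.10}$$

If $T_j\le\kappa^2/4$, then $|V(Z_j)-\bar V(Z_j)|\le\kappa$. In that case $V(Z_j)\in\mathcal K$, and so

$$|\hat r(Z_j)-r(Z_j)-\Delta_j|\le C|R_j|\le CT_j.\tag{5.11}$$

*Step 4: restoring the deleted block.* Put $d_j(t)=|\varepsilon_j-t-\Delta_j|$ and $\eta=(m^2h)^{1/3}\lambda^{-2/3}$. By (5.11) and (5.8),

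$$w(Z_j)\big|\mathbf 1[\hat\varepsilon_j\le t]-\mathbf 1[\varepsilon_j\le t+\Delta_j]\big|\le w(Z_j)\big(\mathbf 1[T_j>\kappa^2/4]+\mathbf 1[|R_{j3}|>\eta(Z_j)]\big)+I_j(t)+I_j'(t),$$

where

$$I_j(t)=w(Z_j)\mathbf 1\Big[d_j(t)\le C\max\Big(|R_{j1}|,\ \eta(Z_j),\ \frac{1+|\varepsilon_j|}{\lambda(Z_j)}\Big)\Big],\qquad I'_j(t)=w(Z_j)\mathbf 1\big[d_j(t)\le C|R_{j4}|\big].$$

The first indicator is controlled by (5.10). By (5.8), the second has conditional expectation at most $C\eta(Z_j)$. Hölder's inequality and $EX^2<\infty$ give $\int_{|x|\le n}g^{1/3}=O(\log n)$. On the rest of $D$ we have $g^{1/3}\le n^{2/3}g$, whose integral over $|x|>n$ tends to zero. Since $\gamma<1/2$, it follows that

$$n\int_D\eta g=O\big((m^2n/h)^{1/3}\log n\big)=o(n^{1/2}).\tag{5.12}$$

We treat the $I_j(t)$ forward in time. First note that

$$\sup_sP\big(|\varepsilon-s|\le\delta(1+|\varepsilon|)\big)\le C\delta,\qquad\delta>0 .$$

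Indeed, for $\delta\le1/2$ the event confines $\varepsilon$ to a set of length at most $4\delta(1+|s|)$ on which $f\le C/(1+|s|)$.

Fix $J\in\mathcal J_\ell$. The variables $I_j(t)$, $j\in J$, involve the observations up to $\max J$ and, through $\Delta^J$, those to the right of $J^+$. By decoupling we may replace the latter by an independent copy and condition on it. Then $\Delta_j$ and $R_{j1}$ are $\mathcal F_{j-1}$-measurable, $I_j(t)$ is $\mathcal F_j$-measurable, and

$$E(I_j(t)\mid\mathcal F_{j-1})\le Cw(Z_j)\big(\min(|R_{j1}|,1)+\eta(Z_j)+1/\lambda(Z_j)\big).$$

Apply Lemma 3 in each block and use (5.5), (5.9) and (5.12). This gives

$$E\max_t\sum_jI_j(t)\le CM_n(w)+o(n^{1/2})+CB\log n.$$

We treat the $I'_j(t)$ backward in time. For $j\in J$ they involve the observations from $\min J$ on and, through $\Delta^J$, those to the left of $J^+$. Replace the latter by an independent copy and condition on it. Let $\mathcal G_j$ be generated by the observations with index at least $j$. Then $I'_j(t)$ is $\mathcal G_j$-measurable, and the functions $\Delta^J$ and

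$$Q_j=\sum_{i\in J^+,\ i>j+m}Y_i$$

are $\mathcal G_{j+m+1}$-measurable. Let $\tau_j$ be the total variation distance between the conditional law of $(Z_j,\varepsilon_j)$ given $\mathcal G_{j+m+1}$ and its unconditional law. Then $E\tau_j\le n^{-4}$. Since $R_{j4}=Q_j(Z_j)$,

$$E(I'_j(t)\mid\mathcal G_{j+m+1})\le C\int w|Q_j|g+\tau_j .$$

Split $J$ into residue classes modulo $m+1$, and apply Lemma 3 to each class in decreasing order of $j$. With (5.1) and (5.5) we obtain

$$E\max_t\sum_jI'_j(t)\le o(n^{1/2})+CBm\log n .$$

By (5.3), $Bm\log n=o(n^{1/2})$. This completes the proof of (3.7).

*Step 5: the linear term.* By decoupling, (3.5), (5.4) and (5.5),

$$\sum_{J\in\mathcal J_\ell}E\Big|\sum_{j\in J}w(Z_j)\Delta_j-|J|\int w\Delta^Jg\Big|\le C\big(BmM_n(w)\big)^{1/2}+o(1)\le CM_n(w)+o(n^{1/2}).$$

For $x\in D$ put

$$\tilde\Delta(x)=\frac{e_1^\top\bar G(x)^{-1}}{\lambda(x)}\sum_{i=1}^nK(u_i)U(u_i)\varepsilon_i .$$

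By (5.2) and (5.4), $\Delta^J$ differs from $e_1^\top\bar G^{-1}A^J$ by at most $C/\lambda$ in mean. Restoring the innovations with index in $J^+$ and removing the terms $b_i$ gives

$$E|\Delta^J-\tilde\Delta|\le C\big(\lambda^{-1}+(B\lambda)^{-1/2}+h^2\big).$$

By (5.5), we may therefore replace $\sum_jw(Z_j)\Delta_j$ in (3.8) by

$$n\int w\tilde\Delta g=\sum_{i=1}^nq_n(Z_i)\varepsilon_i,\qquad q_n(z)=\int w(z-hu)\,e_1^\top\bar G(z-hu)^{-1}U(u)K(u)\,du .$$

The functions $q_n$ are uniformly bounded. Uniformly on compact sets, $w\to1$ and $\bar G\to G_0=\int UU^\top K$. Since $\int UK=G_0e_1$, we get $q_n\to1$ pointwise. The martingale $\sum_i(q_n(Z_i)-1)\varepsilon_i$ thus has variance $o(n)$. This proves (3.8). □

## 6 Proof of Theorem 2

Taking $x=s^{1/3}$ in (3.11) shows $L(s)=O(s^{1/3})$, so $\alpha\le1/3$. The properties of $\Psi$ follow from Lemma 5 and dominated convergence. Its jump is $\alpha\int_0^\infty(1+2\mu)e^{-2\mu}\mu^{-\alpha}\,d\mu$, which has the stated value.

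Put $N_n=L(nh)/h$, and fix $0<\delta<1$ and $\Lambda>\lambda_0$. We split $n(\hat{\mathbb F}-\mathbb F)$ according to the value of $\lambda(Z_j)$. By (3.9) and Potter's bound for $L$,

$$\limsup_n\frac{nP(\lambda(X)\le\delta)}{N_n}\le\frac{\delta^{1-\alpha}}{1-\alpha},\qquad\lim_n\frac{M_n(\mathbf 1[\lambda>\Lambda])}{N_n}=\frac{\alpha\Lambda^{\theta-\alpha}}{\alpha-\theta}.$$

The first relation bounds the contribution of the indices with $\lambda(Z_j)\le\delta$. By the second and Proposition 1, the indices with $\lambda(Z_j)>\Lambda$ contribute $nf(t)\bar\varepsilon$, up to a uniform error of mean at most $C\Lambda^{\theta-\alpha}N_n+o(N_n+n^{1/2})$. Here $C$ does not depend on $\Lambda$.

Let $W=\{\delta<\lambda\le\Lambda\}$. Let $\tilde\varepsilon_j$ be the residual at $Z_j$ computed without the observations $i$ for which $0<|i-j|\le m$. By (3.6), only $o_p(n^{1/2})$ indices have $Z_j\in W$ and $\tilde\varepsilon_j\ne\hat\varepsilon_j$. Since we may let $\delta\to0$ and $\Lambda\to\infty$, it remains to show that

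$$\frac1{N_n}\sum_j\mathbf 1_W(Z_j)\big(\mathbf 1[\tilde\varepsilon_j\le t]-\mathbf 1[\varepsilon_j\le t]\big)\to\alpha\int_\delta^\Lambda\big(F_\mu(t)-F(t)\big)\mu^{-\alpha}\,d\mu\tag{6.1}$$

in probability, uniformly in $t$. Constants may now depend on $\delta$ and $\Lambda$. Note that $nP(X\in W)=O(N_n)$ and $m=o(N_n)$.

Fix $t$ and put

$$\zeta_j=\mathbf 1_W(Z_j)\big(\mathbf 1[\tilde\varepsilon_j\le t]-F_{\lambda(Z_j)}(t)\big).$$

We show that $E(\sum_j\zeta_j)^2=o(N_n^2)$. The pairs $(j,k)$ with $|j-k|\le2m$ contribute $O(mN_n)$.

Let $|j-k|>2m$. Consider the event that $Z_j,Z_k\in W$ and $|Z_i-Z_j|\le2h$ for some $i$ with $|i-k|\le m$. By decoupling, and since $g\le\Lambda/(nh)$ on $W$, it has probability $O(mN_n/n^2)$. So does the event with $j$ and $k$ interchanged. At a total cost of $O(mN_n)$ we may therefore restrict to $|Z_j-Z_k|>2h$, and compute each of the two residuals from its own observation and those at distance greater than $m$ from both $j$ and $k$.

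Decouple this last group, observation $j$ and observation $k$, and condition on $Z_j=x$ and $Z_k=x'$ in $W$. By (3.3) and Lemma 4, the other observations in the two disjoint windows form independent Poisson processes, up to $o(1)$ in total variation. The smoother reproduces affine functions, so the residual at $x$ is a function of $\varepsilon_j$ and the points $((Z_i-x)/h,\ \varepsilon_i+b_i(x))$. In the Poisson approximation these points have intensity

$$\lambda(x+hu)f\big(e-O(h^2)\big),\qquad|u|<1,\ e\in\mathbb R,$$

where the shift depends only on $x$ and $u$. By (1.2), $\log g$ is uniformly continuous. This intensity is therefore within $o(1)$ of $\lambda(x)f(e)$ in $L_1$, uniformly in $x\in W$.

Up to $o(1)$ in total variation, the two residuals are thus independent with laws $F_{\lambda(x)}$ and $F_{\lambda(x')}$. Hence these pairs contribute $o(N_n^2)$, and $\sum_j\zeta_j=o_p(N_n)$.

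By (3.5),

$$\frac1{N_n}\sum_j\mathbf 1_W(Z_j)F_{\lambda(Z_j)}(t)=\frac1{L(nh)}\int_W\lambda(x)F_{\lambda(x)}(t)\,dx+o_p(1).$$

The set $\{\lambda>\mu\}$ has measure $L(nh/\mu)\sim\mu^{-\alpha}L(nh)$, and $F_\mu$ is continuous in $\mu$ in total variation. So the right side tends to $\alpha\int_\delta^\Lambda F_\mu(t)\mu^{-\alpha}d\mu$. In the same way, (3.5) gives

$$\frac1{N_n}\sum_j\mathbf 1_W(Z_j)\mathbf 1[\varepsilon_j\le t]\to\alpha F(t)\int_\delta^\Lambda\mu^{-\alpha}\,d\mu .$$

These arguments also apply to left limits and to $t=\infty$. Both sums in (6.1) are monotone in $t$, so the Glivenko–Cantelli argument makes the convergence uniform. □

## 7 Proof of Theorem 3

Now $a_n\ge cn^{1/4}$, so the finite variance implies (1.3). The derivations of (d) from (1.3), and of (3.10) from (d), did not use $nh^4\to0$. Hence $M_n=o(n^{1/2})$. Take $w=\mathbf 1_D$ and $\bar\Delta=n^{-1}\sum_j\Delta_j$, recalling that $\Delta_j=0$ for $Z_j\notin D$. Proposition 1 gives

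$$\sup_t|\hat{\mathbb F}(t)-\mathbb F(t)-f(t)\bar\Delta|=o_p(n^{-1/2}),\qquad\bar\Delta=O_p(n^{-1/2}+h^2).\tag{7.1}$$

Put $\hat\Delta_j=\hat r(Z_j)-r(Z_j)=\sum_iS_{ji}(\varepsilon_i+b_i(Z_j))$. We claim that

$$\sum_j|\hat\Delta_j-\Delta_j|=o_p(n^{1/2}).\tag{7.2}$$

For a cell $I$, let $N_I$ be the number of $Z_j$ in $I$, and let $\nu_I=EN_I$. Let $Q_I$ be the sum of $1+\varepsilon_i^2$ over all $i$ with $Z_i$ within distance $h$ of $I$. Lemma 1 and the boundedness of $\Delta_j$ give

$$\sum_{j:Z_j\in I}|\hat\Delta_j-\Delta_j|\le C(N_IQ_I)^{1/2}\le CQ_I.\tag{7.3}$$

By (3.3), the sum of $EQ_I$ over the cells not contained in $D$ is at most $CnP(\lambda(X)\le C)=O(M_n)$.

Call a cell $I\subset D$ *good* if each of its outer thirds contains at least $c_0\nu_I$ points, for a small constant $c_0>0$. Take four stretches of $\lfloor n/8\rfloor$ indices at mutual distance greater than $m$. By (3.4), Lemma 2 and Chebyshev's inequality, each stretch alone makes $I$ good with probability at least $1-C/\nu_I$. By decoupling, $I$ fails to be good with probability at most $C\nu_I^{-4}$. Hölder's inequality then gives

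$$E\big[(N_IQ_I)^{1/2}\mathbf 1[I\text{ not good}]\big]\le C(EQ_I)^{1/2}(EN_I^2)^{1/4}\nu_I^{-1}\le C .$$

There are at most $2M_n$ cells in $D$. By (7.3), those that are not good contribute $O_p(M_n)$ to (7.2).

On a good cell the eigenvalues of $G$ are bounded away from zero, as one sees by pairing points from the two outer thirds. So $|\hat\Delta_j|\le C|A(Z_j)|$ there. By (5.10), with probability tending to one no $T_j$ attains the value $n^2$. On this event, $T_j>\kappa^2/4$ implies

$$|\hat\Delta_j-\Delta_j|\le C(1+T_j)\le CT_j$$

for $Z_j$ in a good cell. If $T_j\le\kappa^2/4$, the same bound is (5.11). Thus (7.2) follows from (5.10).

By (7.2), the mean residual is $\bar e=\bar\varepsilon-\bar\Delta+o_p(n^{-1/2})$. The centered residuals have empirical distribution function $\hat{\mathbb F}(t+\bar e)$. We use (7.1), the asymptotic equicontinuity of $n^{1/2}(\mathbb F-F)$ and the Hölder property of $f$ to obtain, uniformly in $t$,

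$$\hat{\mathbb F}(t+\bar e)=\mathbb F(t)+f(t)(\bar e+\bar\Delta)+O_p\big((n^{-1/2}+h^2)^{1+\xi}\big)+o_p(n^{-1/2}).$$

Finally, (H) gives $h^{2(1+\xi)}\le C(nh)^{-(1+\xi)/2}=o(n^{-1/2})$. This proves the theorem. □
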